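# How Much Is a Mediator Worth? A Square-Root Law for Reinforcement Learning With Bagged Decision Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider reinforcement learning (RL) problems in which a bag of $K$ actions affects one reward through $K$ conditionally independent mediators. Keeping the mediators in the state is known to be optimal. We determine how much can be lost by dropping them. If each mediator takes $q$ values, the optimal value in a bag falls by a factor of at most $q^{K/2}$, and this factor is attained. The exponent is about half of the one for an unrestricted causal graph. If the mediator history is compressed into $w$ memory states, the worst-case factor is $\sqrt{q^K/w}$, up to a factor linear in $K$. For each fixed action-to-mediator kernel, we give the exact exponential rate of the worst-case loss as a finite-dimensional concave program. For targets that can be reached reliably, the rate is a Shannon capacity capped by a guessing cost. Finally, we show that over an infinite horizon the worst-case loss is exactly a rescaling of the reward and the discount factor.

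## 1 INTRODUCTION

In a problem with bagged decision times, a finite sequence of actions jointly determines one delayed reward. Gao et al. (2025) introduced a causal model for such problems, motivated by the mobile health intervention HeartSteps. There, five daily decisions about activity suggestions affect the daily reward through mediators, such as the step count after each decision. They prove that a sufficient statistic of the history is the best state construction. In their causal directed acyclic graph (DAG), this statistic contains the mediators observed so far in the bag.

This state is expensive. Mediators must be recorded in real time, and the number of mediator histories grows exponentially with the bag length. The alternative is to choose all actions at the start of the bag, as one of their baselines does. Their theory orders these two options but does not bound the difference. We therefore ask: *by what factor can observing the mediators improve the optimal value, and which property of the mediators determines this factor?*

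Suppose that there are $K$ decision times and each mediator takes $q$ values. A policy that sees no mediators can guess the first $K-1$ of them, so it loses a factor of at most $q^{K-1}$. In a general DAG this cannot be improved. However, the DAG of Gao et al. has no arrows between mediators at different times and no direct arrows from the actions to the reward. We show that these missing arrows halve the exponent.

**Main Contributions.** (1) *Square-root law.* For every nonnegative reward, dropping the mediators costs a factor of at most $q^{K/2}$, and this is sharp. With $w$ memory states the factor is at most $1+\sqrt{q^K/w}$, which is sharp up to a factor $O_q(K)$. (2) *Exact exponent.* For every time-invariant mediator kernel, including kernels with unrecorded mediators, we find the exact growth rate of the worst-case factor. The formula gives an upper bound at every finite $K$ and needs no reward model. (3) *Discounted value.* We convert each of these bounds into a sharp inequality for the infinite-horizon problem.

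## 2 RELATED WORK

**State Construction.** The closest work is Theorem 4.4 and Corollary 4.5 of Gao et al. (2025), which compare the optimal values of nested states. Xu et al. (2026) construct minimal Markov states from a longitudinal DAG and show that omitting a variable can strictly lower the value. These comparisons are qualitative. In contrast, we determine the size of the loss.

**Open-Loop and Closed-Loop Control.** Li et al. (2025) give tight additive bounds for executing blocks of actions without feedback. They assume that replaying the actions changes the state distribution little in total variation. We make no closeness assumption and use only the DAG. Maynard-Zhang et al. (2026) study the value of feedback in a linear-quadratic system with bilinear observations. Merlis et al. (2024) measure the value of reward lookahead by a worst-case ratio over nonnegative rewards. We adopt their criterion for a different kind of information.

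**Adaptivity Gaps.** In stochastic probing, adaptivity gaps are known for structured objectives such as submodular functions (Gupta et al., 2017; Bradac et al., 2019). Our objective is arbitrary, and the structure lies in the causal model. For binary mediators, our problem compares a Santha–Vazirani source (Santha and Vazirani, 1986) with independent biased bits. In general, it compares the forward irrelevant product of sets of distributions (de Cooman and Miranda, 2009) with their ordinary products. We are not aware of an earlier sharp bound or exponent for this comparison.

**Information Theory.** Our proofs use four classical tools: the optimality condition for log-optimal portfolios (Cover and Thomas, 2006, Chapter 16), the method of types (Csiszár and Körner, 2011), random tree codes (Gallager, 1968), and the counting argument of Shannon (1949). The upper bound by capacity in Theorem 4.5 is in substance the strong converse for channels with feedback (Wolfowitz, 1964).

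## 3 MEDIATORS IN A BAG

In this section, we describe the model in Figure 1 of Gao et al. (2025), with finite-valued mediators. Bag $d$ has $K$ decision times. At time $k$, an action $A_{d,k}$ from a finite set $\mathcal A_k$ is followed by mediators $X_{d,k}=(M_{d,k},N_{d,k})$. At the end of the bag we observe the separator $B_d=(E_d,R_d)$. Here $R_d$ is the reward and $E_d$ is a slowly varying quantity such as engagement.

**Assumption 1.** The mediators take values in a set $\mathcal X$ of size $q\ge2$, and $R_d\in[0,1]$. Moreover:

1. Given all variables up to $A_{d,k}$, the law of $X_{d,k}$ is $W_k(\cdot\mid A_{d,k},B_{d-1})$.
2. Given all variables up to $X_{d,K}$, the law of $B_d$ is a fixed function of $B_{d-1}$ and $X_{d,1:K}$.

Some mediators may not be recorded. We write $\mathcal X=\mathcal Y\times\mathcal L$ and $X=(Y,L)$, where $Y$ is recorded and $L$ is not.

Until Section 4.3, we fix a bag and the value of $B_{d-1}$, and drop both from the notation. By condition (2), the reward plus any nonnegative continuation value has conditional mean $f(X_{1:K})$ for some $f:\mathcal X^K\to[0,\infty)$. We call any such function a *payoff*.

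**Definition 3.1 (Values).** Let $V^*(f)$ be the maximum of $\mathbb E f(X_{1:K})$ over policies that choose $A_k$ as a function of $Y_{1:k-1}$. Let $V_w(f)$ be the maximum over policies with $w$ memory states, which have the form
$$Z_1=1,\qquad A_k=\sigma_k(Z_k),\qquad Z_{k+1}=\varphi_k(Z_k,Y_k)\in\{1,\dots,w\}.$$
A policy with $w=1$ is a fixed action sequence, and we call it *blind*.

Independent randomization produces mixtures of these policies, so it does not change the values. In the notation of Gao et al. and without contexts, $V_1$ is the optimal value of the state $S''$, which contains the separator and the past actions. With $Y=(M,N)$, $V^*$ is the optimal value of their sufficient state $S$. With $Y=M$ and $L=N$, it is the optimal value of the state $S'$ that they use for HeartSteps.

Their DAG also has an exogenous context $C_k$, which is seen before $A_k$ and affects only the current mediator. When all mediators are recorded, finite-valued contexts are covered by treating each map from contexts to actions as one action. A blind policy then sees the separator, the time, and the current context.

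## 4 METHODOLOGY

In this section, we first bound the loss over all kernels and then find its exact exponent for each kernel. All proofs are in Appendix B. Logarithms are natural unless a base is given.

### 4.1 Square-Root Law

**Theorem 4.1 (Square-Root Law).** For all kernels $W_{1:K}$, all payoffs $f$, and all $w\ge1$,
$$V^*(f)\le q^{K/2}\,V_1(f),\qquad V^*(f)\le\Big(1+\sqrt{q^K/w}\Big)V_w(f).$$

The first bound does not depend on the number of actions, and it is achieved by the better of two explicit blind policies. One replays the actions on the trajectory that contributes most to $V^*(f)$. The other randomizes independently at each time, with probabilities that do not depend on $f$. Each can be poor, but the geometric mean of their values is at least $q^{-K/2}V^*(f)$.

**Theorem 4.2 (Sharpness).** Let $K\ge2$ and suppose that all mediators are recorded.

1. If $K$ is even or $q$ is a perfect square, there are kernels and a $\{0,1\}$-valued payoff with $V^*(f)=1$ and $V_1(f)=q^{-K/2}$.
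2. For every $1\le w\le q^K$, there are kernels and a $\{0,1\}$-valued payoff with $V^*(f)=1$ and $V_w(f)\le 7q^2K\sqrt{w/q^K}$.

Thus, up to the factor $O_q(K)$, quadrupling the number of memory states doubles the guaranteed fraction of the optimal value.

For even $K$, the example in part (1) is simple. The first $K/2$ mediators are uniform noise, the last $K/2$ equal the actions, and the payoff requires the two halves to agree. In this example $S$ and $S''$ coincide at $k=1$, yet their values differ. The strictness criterion in Theorem 4.4 of Gao et al., which concerns only the current decision time, is therefore not a necessary condition. We do not use that criterion.

### 4.2 Exact Exponent

Now let $\mathcal A_k=\mathcal A$ and $W_k=W$ for all $k$. Define $\Lambda_K$ as the smallest constant such that $V^*(f)\le\Lambda_KV_1(f)$ for all payoffs $f$.

Let $\mathcal D$ be the set of distributions $\mu$ on $\mathcal A\times\mathcal X$ that vanish wherever $W(x\mid a)=0$. Let $\mathcal Q$ be the convex hull of the distributions $W(\cdot\mid a)$. For $y\in\mathcal Y$, let $\mathcal Q_y$ be the convex hull of the sub-probability vectors $W(y,\cdot\mid a)$ on $\mathcal L$. For $(A,X)\sim\mu$, define
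$$
\begin{aligned}
D(\mu)&=\mathbb E\log\frac{\mu(X\mid A)}{W(X\mid A)},\\
c_1(\mu)&=\min_{\beta}\ \mathbb E\log\frac{\mu(L\mid A,Y)}{\beta_{A,Y}(L)},\\
c_2(\mu)&=\min_{Q\in\mathcal Q}\ \mathbb E\log\frac{\mu(X\mid A)}{Q(X)},
\end{aligned}
$$
where $\beta$ ranges over families with $\beta_{a,y}\in\mathcal Q_y$. All three quantities are finite and nonnegative. Put $c=\min\{c_1,c_2\}$.

These quantities are costs per decision time. An adaptive policy pays $D(\mu)$ to produce a trajectory with empirical distribution $\mu$. A blind policy pays $c_1(\mu)$ if it aims at one recorded trajectory, and $c_2(\mu)$ if it randomizes.

**Theorem 4.3 (Exact Exponent).** The function $c-D$ is concave on $\mathcal D$ and attains its maximum
$$\mathcal E(W):=\max_{\mu\in\mathcal D}\{c(\mu)-D(\mu)\}.$$
There is a constant $C$, depending only on $W$, such that for every $K\ge1$,
$$e^{K\mathcal E(W)-CK^{2/3}}\le\Lambda_K\le e^{K\mathcal E(W)}.$$

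The lower bound shows that, for the worst payoff, no blind policy improves on the two simple strategies at the exponential scale. The upper bound involves only the effect of actions on mediators. It is therefore available even when the reward is mostly missing, as it is in the HeartSteps data used by Gao et al.

Write $\overline W(x)=\max_aW(x\mid a)$. When all mediators are recorded, $c_1(\mu)=\mathbb E\log(1/\overline W(X))$, and we obtain a dichotomy.

**Corollary 4.4.** Suppose that all mediators are recorded. If all actions induce the same law, or if $\overline W(x)\in\{0,1\}$ for every $x$, then $\Lambda_K=1$ for all $K$. In every other case $\mathcal E(W)>0$, so $\Lambda_K$ grows exponentially.

A large ratio could come from a target that is rare under every policy. The next theorem excludes such targets.

**Theorem 4.5 (Reliable Targets).** For every $\eta\in(0,1)$,
$$\lim_{K\to\infty}-\frac1K\log\,\inf\{V_1(f):0\le f\le1,\ V^*(f)\ge\eta\}=\Gamma(W):=\max_{\mu\in\mathcal D:\,D(\mu)=0}c(\mu).$$
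If all mediators are recorded, then
$$\Gamma(W)=\max\ \min\big\{I(A;X),\ \mathbb E\log(1/\overline W(X))\big\},$$
where the maximum is over laws of $A$, and $X\sim W(\cdot\mid A)$. If in addition $\overline W(x)\le1/|\mathcal A|$ for all $x$, then $\Gamma(W)$ is the Shannon capacity of $W$.

For example, suppose that the action is binary and no mediator value ever has probability above $1/2$. Then the worst-case value of recording the mediator, for reliable targets, is exactly the capacity of the channel from the action to the mediator.

### 4.3 Discounted Value

We return to the infinite sequence of bags. Let $J^*_\gamma(b)$ be the maximum of $\mathbb E\{\sum_{d\ge1}\gamma^{d-1}R_d\mid B_0=b\}$, where $\gamma\in[0,1)$. Let $J^w_\gamma(b)$ be the maximum when, in each bag, a policy with $w$ memory states is selected on the basis of the separator.

**Theorem 4.6.** Suppose that $\Lambda\ge1$ and $V^*(f)\le\Lambda V_w(f)$ for every payoff and every value of the separator. Then, for all $\gamma\in[0,1)$ and all $b$,
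$$J^w_\gamma(b)\ge\Lambda^{-1}J^*_{\gamma/\Lambda}(b).$$
Conversely, fix any kernels that do not depend on the separator, and let $\Lambda$ be the smallest valid constant. Then there is a reward mechanism satisfying Assumption 1 for which equality holds for all $\gamma$.

For blind policies, one may take $\Lambda=q^{K/2}$ by Theorem 4.1. For time-invariant kernels, one may also take $\Lambda=e^{K\mathcal E}$, where $\mathcal E$ is the supremum of the exponent over separators. In the worst case, each decision time without feedback thus acts as an extra discount factor.

## 5 APPLICATION

### 5.1 A Binary Mediator

Suppose that the action is whether to send a suggestion and the recorded mediator is whether the user walks. Assume that the mediator equals the action with probability $p\in(1/2,1)$. Let $h$ be the binary entropy and $\mathrm{kl}$ the binary relative entropy.

By concavity and symmetry, we may take $A$ uniform and $X=A$ with some probability $t$. Then $c_1=-\log p$, $c_2=\log2-h(t)$, and $D=\mathrm{kl}(t,p)$. The function $c_1-D$ peaks at $t=p$, while $c_2-D=\log 2+t\log p+(1-t)\log(1-p)$ increases in $t$. Hence
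$$
\mathcal E=\begin{cases}-\log p,& h(p)\le\log(2p),\\ -\log p-\mathrm{kl}(t_p,p),& h(p)>\log(2p),\end{cases}
$$
where $t_p\in(p,1)$ solves $h(t_p)=\log(2p)$. Theorem 4.5 gives $\Gamma=\min\{\log2-h(p),-\log p\}$.

| $p$ | $e^{\mathcal E}$ | $e^{\Gamma}$ |
|---|---|---|
| 0.60 | 1.18 | 1.02 |
| 0.75 | 1.29 | 1.14 |
| 0.90 | 1.11 | 1.11 |

The worst-case value of the mediator is largest for intermediate treatment effects. A weak action cannot use the information, and a strong action makes the mediator predictable.

### 5.2 Misspecified DAG

The square-root law fails if either part of Assumption 1 is dropped.

**Arrows from the actions to the reward.** Let the mediators be uniform on $\{1,\dots,q\}$, and let $R=1$ exactly when $A_k=X_{k-1}$ for all $k\ge2$. The ratio of optimal values is $q^{K-1}$, which matches the guessing bound.

**Arrows between mediators.** Let $\mathcal X=\{0,\dots,q-1\}$ and $\mathcal A=\{1,\dots,q-1\}$. Let $X_k$ be uniform on $\mathcal A$ if $k=1$ or $A_k=X_{k-1}$, and let $X_k=0$ otherwise. With $R=\mathbb 1\{X_K\ne0\}$, the ratio is $(q-1)^{K-1}$. This is exponentially larger than $q^{K/2}$ when $q\ge3$.

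## 6 DISCUSSION

In this work, we determine the worst-case value of keeping mediators in the state of a bagged decision problem. The results concern optimal values and do not account for the cost of learning. They are worst-case over nonnegative payoffs, so the gain for a particular reward, such as the one in the HeartSteps testbed, may be much smaller.

Three questions remain open. The first is whether the factor $K$ in Theorem 4.2(2) can be removed. The second is the exact exponent when the payoff must be monotone in the mediators. The third is the exact exponent between $S$ and $S'$, where the weaker policy still sees some mediators. Our lower bound uses the fact that there are only exponentially many blind policies, so it does not extend directly to that comparison.

---

# Supplementary Materials

## A TABLE OF NOTATIONS

| Notation | Definition |
|---|---|
| $K$, $q$ | Bag length and number of mediator values |
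| $X=(Y,L)$ | A mediator, with recorded part $Y$ and unrecorded part $L$ |
| $W_k$, $f$ | Mediator kernel at time $k$, and payoff |
| $V^*$, $V_w$ | Optimal values in a bag with full memory and with $w$ memory states |
| $\Lambda_K$ | Worst-case ratio $V^*/V_1$ for a fixed kernel |
| $D$, $c_1$, $c_2$, $c$ | Costs of a joint distribution $\mu$ of action and mediator |
| $\mathcal E$, $\Gamma$ | Exponents for all payoffs and for reliable targets |
| $J^*_\gamma$, $J^w_\gamma$ | Optimal discounted values |

## B PROOFS OF THE RESULTS IN SECTION 4

We write $x=(y,l)$ for a sequence in $\mathcal X^K$. A deterministic policy $\pi$ assigns an action to each word over $\mathcal Y$ of length less than $K$. Put $a_k(y)=\pi(y_{1:k-1})$. The law of $X_{1:K}$ under $\pi$ is
$$P(x)=\prod_{k=1}^KW_k(x_k\mid a_k(y)).$$

The following lemma is the standard optimality condition for log-optimal portfolios.

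**Lemma B.1.** Let $\mathcal C$ be a compact convex set of nonnegative vectors, and let $\nu$ be a probability vector. Suppose that some element of $\mathcal C$ is positive on $\operatorname{supp}\nu$. If $Q$ maximizes $\sum_z\nu(z)\log Q(z)$ over $\mathcal C$, then $Q>0$ on $\operatorname{supp}\nu$, and
$$\sum_{z\in\operatorname{supp}\nu}\nu(z)\frac{Q'(z)}{Q(z)}\le1\qquad\text{for all }Q'\in\mathcal C.$$

*Proof.* The maximum is finite, so $Q>0$ on $\operatorname{supp}\nu$. The right derivative of the objective along $(1-s)Q+sQ'$ at $s=0$ is nonpositive, which is the claim. ∎

### B.1 Proof of Theorem 4.1

Let $\pi$ be an optimal deterministic policy and put $u(x)=P(x)f(x)$, so that $V^*(f)=\sum_xu(x)$.

**Step 1.** Show that $\sum_x\sqrt{u(x)}\le\sqrt{q^KV_1(f)}$.

Apply Lemma B.1 to the convex hull of the laws $W_k(\cdot\mid a)$, with $\nu$ uniform on the union of their supports. We obtain a mixture $Q_k$ of these laws such that
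$$\sum_{x:\,W_k(x\mid a)>0}\frac{W_k(x\mid a)}{Q_k(x)}\le q\qquad\text{for all }a.$$
Let $\mathbf Q=Q_1\otimes\dots\otimes Q_K$. Summing over $x_K,x_{K-1},\dots,x_1$ in this order gives $\sum_{x:P(x)>0}P(x)/\mathbf Q(x)\le q^K$.

Drawing each action independently with the mixture weights of $Q_k$ produces the law $\mathbf Q$. Hence $\sum_x\mathbf Q(x)f(x)\le V_1(f)$. By the Cauchy–Schwarz inequality,
$$\sum_x\sqrt{u(x)}=\sum_{x:\,P(x)>0}\sqrt{\frac{P(x)}{\mathbf Q(x)}}\,\sqrt{\mathbf Q(x)f(x)}\le\sqrt{q^KV_1(f)}.$$

**Step 2.** Show that $\sum_{x\in T}u(x)\le V_w(f)$ for every set $T$ of at most $w$ sequences.

At each time $k$, the elements of $T$ have at most $w$ distinct recorded prefixes $y_{1:k-1}$. Assign a memory state to each of these prefixes, and in that state play the action of $\pi$. After observing $y_k$, move to the state of the extended prefix if there is one, and to state 1 otherwise. This policy produces each $x\in T$ with probability $P(x)$. The claim follows because $f\ge0$.

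**Step 3.** Combine the two bounds.

Step 2 with $w=1$ gives $u(x)\le V_1(f)$ for every $x$. Hence
$$V^*(f)\le\sqrt{V_1(f)}\sum_x\sqrt{u(x)}\le q^{K/2}V_1(f).$$

If $w\ge q^K$, Step 2 gives $V^*(f)=V_w(f)$. Otherwise, let $T$ consist of $w$ sequences with the largest values of $u$. Outside $T$ we have $u(x)\le V_w(f)/w$. Therefore
$$V^*(f)\le V_w(f)+\sqrt{V_w(f)/w}\,\sqrt{q^KV_1(f)}\le\Big(1+\sqrt{q^K/w}\Big)V_w(f).\qquad∎$$

### B.2 Proof of Theorem 4.2

Call a decision time *noisy* if its mediator is uniform on $\mathcal X$ under every action. Call it *controlled* if $\mathcal A_k=\mathcal X$ and $X_k=A_k$.

**Step 1.** Prove part (1).

For even $K$, take $K/2$ noisy times followed by $K/2$ controlled times. Let $f$ be the indicator that the two halves are equal. An adaptive policy copies the first half, while every action sequence succeeds with probability $q^{-K/2}$.

For odd $K\ge3$ and $q=r^2$, view each mediator as two digits in base $r$. Take $(K-1)/2$ noisy times, then one time with one controlled digit and one uniform digit, and then $(K-1)/2$ controlled times. There are $K$ uniform digits and $K$ controlled digits. Let $f$ be the indicator that these two lists, each in time order, are equal. The $j$th uniform digit occurs strictly before the $j$th controlled digit, so $V^*(f)=1$. Every action sequence succeeds with probability $r^{-K}=q^{-K/2}$.

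**Step 2.** Prove part (2).

Put $\ell=wqK^2\log_2q$, and let $t$ be the integer with
$$\sqrt{\ell q^K}\le q^t<q\sqrt{\ell q^K}.$$
Then $t\ge1$. Since $\log_2q\le q$, it suffices to find an example with $V^*(f)=1$ and $V_w(f)\le7q\sqrt{\ell/q^K}$. If $t\ge K$, this bound exceeds 1 and $f\equiv1$ works. So assume that $t<K$.

Take $t$ noisy times followed by $K-t$ controlled times. Choose $\psi:\mathcal X^t\to\mathcal X^{K-t}$ uniformly at random, and put $f(x)=\mathbb 1\{x_{t+1:K}=\psi(x_{1:t})\}$. Then $V^*(f)=1$.

Under a policy with $w$ memory states, $X_{t+1:K}$ is a function of $Z_{t+1}$. The resulting map from $\mathcal X^t$ to $\mathcal X^{K-t}$ is determined by this function and by $\varphi_1,\dots,\varphi_t$. Since $w\le q^K$, the number of such maps is at most
$$w^{wqt}\,q^{w(K-t)}\le2^\ell.$$

For each map, the number of points where it agrees with $\psi$ is binomial with mean $\lambda=q^{2t-K}$. A binomial variable with mean $\lambda$ is at least $s$ with probability at most $2^{-s}$ whenever $s\ge6\lambda$ (Mitzenmacher and Upfal, 2005, Theorem 4.4). Take $s=6\lambda+\ell$. By a union bound, some $\psi$ agrees with each of these maps at fewer than $s$ points. For this $\psi$,
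$$V_w(f)\le sq^{-t}=6q^{t-K}+\ell q^{-t}\le7q\sqrt{\ell/q^K}.\qquad∎$$

### B.3 Proof of Theorem 4.3

**Step 1.** Show that $c-D$ is concave and upper semicontinuous.

The definitions give
$$c_1-D=H(Y\mid A)+\min_\beta\mathbb E\log\frac{W(X\mid A)}{\beta_{A,Y}(L)},\qquad c_2-D=\min_Q\mathbb E\log\frac{W(X\mid A)}{Q(X)}.\tag{1}$$
Each minimum equals the infimum over mixtures that give positive weight to every action. Indeed, mixing in the uniform weights with coefficient $\varepsilon$ raises the objective by at most $-\log(1-\varepsilon)$.

For such mixtures, the expectations in (1) are finite linear functions of $\mu\in\mathcal D$. The conditional entropy $H(Y\mid A)$ is continuous and concave. Thus both functions in (1), and their minimum, are concave and upper semicontinuous. Since $\mathcal D$ is compact, the maximum $\mathcal E(W)$ is attained. Since $D$ is continuous on $\mathcal D$, the function $c$ is also upper semicontinuous.

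**Step 2.** Bound the contribution of one empirical distribution.

Fix a deterministic policy. For $\mu\in\mathcal D$, let $T_\mu$ be the set of $x$ for which the pairs $(a_k(y),x_k)$ have empirical distribution $\mu$. The nonempty sets $T_\mu$ partition the support of $P$, and there are at most $(K+1)^{|\mathcal A|q}$ of them. We claim that
$$P(T_\mu)\le e^{-KD(\mu)},\qquad\sum_{x\in T_\mu}P(x)f(x)\le e^{K(c(\mu)-D(\mu))}V_1(f).\tag{2}$$

Define $\mu(\cdot\mid a)$ arbitrarily when $\mu(a)=0$. On $T_\mu$ we have $P(x)=e^{-KD(\mu)}\prod_k\mu(x_k\mid a_k(y))$. The product is a probability distribution in $x$, which proves the first inequality.

Let $Q$ attain $c_2(\mu)$. On $T_\mu$ we have $P(x)=e^{K(c_2-D)}\prod_kQ(x_k)$. The law $Q^{\otimes K}$ is produced by a randomized blind policy. This proves the second inequality with $c_2$ in place of $c$.

Let $\beta$ attain $c_1(\mu)$. On $T_\mu$ we have
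$$P(x)=e^{K(c_1-D)}\prod_k\mu(y_k\mid a_k(y))\prod_k\beta_{a_k(y),y_k}(l_k).\tag{3}$$
Fix $y$. The vector $\beta_{a_k(y),y_k}$ is a mixture of the vectors $W(y_k,\cdot\mid a)$. Draw the $k$th action independently with the weights of this mixture. This randomized blind policy produces $(y,l)$ with probability $\prod_k\beta_{a_k(y),y_k}(l_k)$ for every $l$. Therefore
$$\sum_l f(y,l)\prod_k\beta_{a_k(y),y_k}(l_k)\le V_1(f).$$
Now multiply (3) by $f(x)$ and sum over $T_\mu$, using $\sum_y\prod_k\mu(y_k\mid a_k(y))=1$. This proves the second inequality with $c_1$ in place of $c$, and (2) follows.

**Step 3.** Show that $\Lambda_K\le e^{K\mathcal E(W)}$.

Summing (2) over $\mu$ gives $\Lambda_K\le(K+1)^{|\mathcal A|q}e^{K\mathcal E(W)}$. To remove the polynomial factor, consider the product $f^{\otimes j}$ of $j$ copies of a payoff on consecutive blocks of length $K$. Concatenating policies gives $V^*(f^{\otimes j})\ge V^*(f)^j$, while $V_1(f^{\otimes j})=V_1(f)^j$. Hence
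$$\Lambda_K^j\le\Lambda_{jK}\le(jK+1)^{|\mathcal A|q}e^{jK\mathcal E(W)}.$$
Take $j$th roots and let $j\to\infty$.

**Step 4.** Construct a random payoff with a large adaptive value.

Fix $\mu\in\mathcal D$. From now on, constants in $O(\cdot)$ depend only on $\mu$ and $W$. Choose the labels $\pi(v)$, for all words $v$ over $\mathcal Y$ of length less than $K$, independently from the action marginal of $\mu$. In Steps 4–6, $\mathbb E_\pi$ denotes expectation over these labels.

Call a sequence $(a_k,x_k)_{k\le K}$ *regular* if all its pairs lie in $\operatorname{supp}\mu$ and
$$\big|\#\{k\le t:(a_k,x_k)=(a,x)\}-t\mu(a,x)\big|\le K^{2/3}\qquad\text{for all }t\le K\text{ and all }(a,x).$$
By Hoeffding's inequality and a union bound, $\rho_K:=\mu^{\otimes K}(\text{regular})\to1$. For any fixed positive function $g$ on $\operatorname{supp}\mu$, any regular sequence, and any interval $I$ of times,
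$$\sum_{k\in I}\log g(a_k,x_k)=|I|\,\mathbb E_\mu\log g+O(K^{2/3}).\tag{4}$$

Let $f(x)$ be the indicator that $(a_k(y),x_k)_{k\le K}$ is regular. The value $V^*(f)$ is at least the value of $\pi$. For a fixed $y$, the labels $a_1(y),\dots,a_K(y)$ are independent. Applying (4) to $g(a,x)=\mu(x\mid a)/W(x\mid a)$ gives
$$\mathbb E_\pi V^*(f)\ge\sum_{(a,x)\text{ regular}}\ \prod_k\mu(a_k)W(x_k\mid a_k)\ge\rho_K\,e^{-KD(\mu)-O(K^{2/3})}.\tag{5}$$
If $D(\mu)=0$, then $g=1$ on $\operatorname{supp}\mu$, and the middle sum equals $\rho_K$.

**Step 5.** Bound the conditional mean of the value of one action sequence.

Let $\beta$ and $Q$ attain $c_1(\mu)$ and $c_2(\mu)$. On $\operatorname{supp}\mu$, put
$$g_1(a,y,l)=\frac{\mu(l\mid a,y)}{\beta_{a,y}(l)},\qquad g_2(a,x)=\frac{\mu(x\mid a)}{Q(x)},$$
and set both to zero elsewhere. Then $\mathbb E_\mu\log g_i=c_i(\mu)$.

When $\mu(a,y)>0$, the vector $\beta_{a,y}$ maximizes $\sum_l\mu(l\mid a,y)\log\beta_{a,y}(l)$ over $\mathcal Q_y$. Similarly, $Q$ maximizes $\sum_x\mu(x)\log Q(x)$ over $\mathcal Q$. Lemma B.1 therefore gives, for every action $a'$ and every pair $(a,y)$,
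$$\sum_lW(y,l\mid a')\,g_1(a,y,l)\le1,\qquad\sum_xW(x\mid a')\,\bar g_2(x)\le1,\tag{6}$$
where $\bar g_2(x)=\sum_a\mu(a)g_2(a,x)$. This average equals $\mu(x)/Q(x)$ when $\mu(x)>0$ and is zero otherwise.

By (4), there is $\theta=e^{-Kc(\mu)+O(K^{2/3})}$ such that, for all labels, all $x$, and all $t\in\{0,\dots,K\}$,
$$f(x)\le\theta\prod_{k\le t}g_1(a_k(y),x_k)\prod_{k\ge t+2}g_2(a_k(y),x_k).\tag{7}$$
Here we used $c_1,c_2\ge c$ and absorbed the omitted time $t+1$ into the error term.

Fix an action sequence $a'\in\mathcal A^K$. Its value is $G=\sum_yF(y)$, where
$$F(y)=\sum_lf(y,l)\prod_kW(y_k,l_k\mid a'_k).$$
The variable $F(y)$ depends only on the labels of prefixes of $y$. Given words $y^1,\dots,y^j\in\mathcal Y^K$ with $j\ge0$, let $\mathcal G$ be the $\sigma$-field generated by the labels of their prefixes. We claim that
$$\mathbb E_\pi[G\mid\mathcal G]\le(jK+1)\,\theta.\tag{8}$$

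Group the words $y$ by their longest prefix $v$ that is either empty or a prefix of some $y^i$. There are at most $jK+1$ groups. Consider one group and let $t$ be the length of $v$.

For $y$ in this group and $k\ge t+2$, the word $y_{1:k-1}$ is not a prefix of any $y^i$. Hence the labels $a_k(y)$ with $k\ge t+2$ are independent of each other and of $\mathcal G$. Insert (7) into $F(y)$ and sum over $l$. By the first inequality in (6), each factor with $k\le t$ is at most 1, whatever the labels are. If $t=K$, the group has one word and contributes at most $\theta$. Otherwise,
$$\mathbb E_\pi[F(y)\mid\mathcal G]\le\theta\,\Big(\sum_lW(y_{t+1},l\mid a'_{t+1})\Big)\prod_{k\ge t+2}\Big(\sum_lW(y_k,l\mid a'_k)\,\bar g_2(y_k,l)\Big).$$
By the second inequality in (6), the sum of the right side over all $y_{t+1:K}$ is at most $\theta$. This proves (8).

**Step 6.** Bound all action sequences at once.

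For $0\le j\le K-1$, expand $G^j$ and condition on the corresponding $\mathcal G$. By (8),
$$\mathbb E_\pi G^{j+1}=\sum_{y^1,\dots,y^j}\mathbb E_\pi\big[F(y^1)\cdots F(y^j)\,\mathbb E_\pi[G\mid\mathcal G]\big]\le K^2\theta\;\mathbb E_\pi G^j.$$
Thus $\mathbb E_\pi G^K\le(K^2\theta)^K$ for each of the $|\mathcal A|^K$ action sequences. Since $V_1(f)$ is the largest of their values, Jensen's inequality gives
$$\mathbb E_\pi V_1(f)\le\big(|\mathcal A|^K(K^2\theta)^K\big)^{1/K}=|\mathcal A|K^2\theta=e^{-Kc(\mu)+O(K^{2/3})}.\tag{9}$$

For every choice of labels, $V^*(f)\le\Lambda_KV_1(f)$. Taking expectations and using (5) and (9), we obtain
$$\Lambda_K\ge e^{K(c(\mu)-D(\mu))-O(K^{2/3})}$$
for all large $K$. Choose $\mu$ to attain $\mathcal E(W)$. Since $\Lambda_K\ge1$, enlarging the constant covers the remaining values of $K$. ∎

### B.4 Proof of Corollary 4.4

If all actions induce the same law, all policies have the same value. If $\overline W$ takes only the values 0 and 1, a blind policy can produce any reachable sequence with probability one, including one that maximizes $f$. In both cases $\Lambda_K=1$.

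Otherwise, choose $x_0$ with $0<\overline W(x_0)<1$ and an action $a_0$ with $W(x_0\mid a_0)>0$. Let $\mu'$ be the law of $(a_0,X)$ with $X\sim W(\cdot\mid a_0)$. Then $D(\mu')=c_2(\mu')=0$ and $c_1(\mu')>0$.

Next, let $\mu''$ make $X$ uniform on $\{x:\overline W(x)>0\}$, and let $A$ be an action that maximizes $W(X\mid\cdot)$. By (1),
$$(c_1-D)(\mu'')=H(X\mid A)\ge0,\qquad(c_2-D)(\mu'')=\min_{Q\in\mathcal Q}\mathbb E\log\frac{\overline W(X)}{Q(X)}.$$
Every $Q\in\mathcal Q$ satisfies $Q\le\overline W$. Moreover $Q\ne\overline W$, because the laws of the actions differ and so $\sum_x\overline W(x)>1$. The minimum is attained, so it is positive. By concavity, both $c_1-D$ and $c_2-D$ are positive at $(\mu'+\mu'')/2$. ∎

### B.5 Proof of Theorem 4.5

**Step 1.** Bound $V_1$ from below.

For $\delta>0$, put $\Gamma_\delta=\max\{c(\mu):D(\mu)\le\delta\}$. By compactness, continuity of $D$, and upper semicontinuity of $c$, we have $\Gamma_\delta\to\Gamma(W)$ as $\delta\to0$.

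Let $0\le f\le1$ and $V^*(f)\ge\eta$. Apply the first inequality in (2) when $D(\mu)>\delta$, and the second otherwise. This gives
$$\eta\le(K+1)^{|\mathcal A|q}\big(e^{-K\delta}+e^{K\Gamma_\delta}V_1(f)\big).$$
Letting $K\to\infty$ and then $\delta\to0$ shows that the upper limit in the theorem is at most $\Gamma(W)$.

**Step 2.** Construct a matching payoff.

Use the random payoff of Appendix B.3, with $\mu$ attaining $\Gamma(W)$. Since $D(\mu)=0$, we have $\mathbb E_\pi V^*(f)\ge\rho_K\to1$. As $V^*(f)\le1$, it follows that $V^*(f)\ge\eta$ with probability tending to one.

By (9) and Markov's inequality, $V_1(f)\le e^{-K\Gamma(W)+O(K^{2/3})}$ with probability at least $1/2$. For large $K$, some choice of labels satisfies both bounds.

**Step 3.** Simplify the formula when all mediators are recorded.

The condition $D(\mu)=0$ means that $\mu(a,x)=\mu(a)W(x\mid a)$. The mediator marginal then belongs to $\mathcal Q$ and attains $c_2$, so $c_2(\mu)=I(A;X)$. Also $c_1(\mu)=\mathbb E\log(1/\overline W(X))$. If $\overline W\le1/|\mathcal A|$, then $c_1\ge\log|\mathcal A|\ge I(A;X)$, and $\Gamma(W)=\max I(A;X)$ is the capacity. ∎

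### B.6 Proof of Theorem 4.6

**Step 1.** Prove the inequality.

For a bounded measurable function $v\ge0$ of the separator, define the payoff
$$f_{b,v}(x)=\mathbb E\{R_d+v(B_d)\mid B_{d-1}=b,\ X_{d,1:K}=x\}.$$
Regard a deterministic policy for one bag as a single action. By Assumption 1, this gives a discounted Markov decision process on separators with finitely many actions. Hence $J^*_\gamma$ and $J^w_\gamma$ are the fixed points of the monotone contractions
$$(\mathcal T^*_\gamma v)(b)=V^*(f_{b,\gamma v}),\qquad(\mathcal T^w_\gamma v)(b)=V_w(f_{b,\gamma v}),$$
where the values are computed with the kernels at $b$. Put $v=\Lambda J^w_\gamma$. Then
$$v(b)=\Lambda V_w\big(f_{b,(\gamma/\Lambda)v}\big)\ge V^*\big(f_{b,(\gamma/\Lambda)v}\big)=(\mathcal T^*_{\gamma/\Lambda}v)(b).$$
Iterating $\mathcal T^*_{\gamma/\Lambda}$ gives $v\ge J^*_{\gamma/\Lambda}$.

**Step 2.** Prove sharpness.

Both $V^*$ and $V_w$ are continuous and positively homogeneous. They depend only on the values of $f$ on reachable sequences, and they are positive unless $f$ vanishes there. By compactness, some $f$ with $0\le f\le1$ satisfies $V^*(f)=\alpha>0$ and $V_w(f)=\alpha/\Lambda$.

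Let $E_d$ be constant, and let $R_d\in\{0,1\}$ equal 1 with conditional probability $R_{d-1}f(X_{d,1:K})$. Both discounted values vanish when $R_0=0$. When $R_0=1$, the Bellman equations give
$$J^*_\gamma=\frac{\alpha}{1-\gamma\alpha},\qquad J^w_\gamma=\frac{\alpha/\Lambda}{1-\gamma\alpha/\Lambda}=\Lambda^{-1}J^*_{\gamma/\Lambda}.\qquad∎$$
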